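# Sharp Minimax Rates for Optimal Transport Maps from Paired Data in Gaussian Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal transport map $T=I+\nabla_{\mathcal H}\phi$ on a Gaussian space is to be recovered from $N$ noisy input–output pairs. Jin, Chan and Ghosh (2026) proved the lower bound $N^{-s/(2s+1)}$ on the ball of maps with coordinate regularity $s$, and matched it on additive and block subclasses. We determine the minimax risk on the whole ball. It does not tend to zero, and under a Lipschitz condition its exact order is $(\log N)^{-s(2s+1)/(4s+1)}$. We then find the minimax rate for polynomial potentials of every degree $m$ and interaction order $q$. Convexity changes this rate precisely when $q=m\ge3$ is odd. For analytic potentials we improve the known exponent for all parameter values, and obtain the exact rate, logarithms included, once the analytic index exceeds an explicit number below one. In particular, the rate $N^{-s/(2s+1)}$ persists under interactions of any fixed order if the input regularity is high enough. The polynomial upper bounds follow from an oracle inequality with asymptotic leading constant one.

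## 1 Introduction

A probability law on a function space can be simulated by applying a transport map to draws from a Gaussian reference measure $\gamma$. When the cost is the squared Cameron–Martin norm, the optimal map is the identity plus the gradient of a $1$-convex potential (Feyel and Üstünel, 2004). It is natural to ask how many evaluations are needed to learn such a map.

We work in the paired model of Jin, Chan and Ghosh (2026), cited below as JCG. One observes
$$f_1^{(i)}=T(f_0^{(i)})+\xi^{(i)},\qquad f_0^{(i)}\sim\gamma,\qquad i=1,\dots,N,$$
with noise that is white in Cameron–Martin coordinates. Their minimax theorem (Theorem 4.3) bounds the risk below by a multiple of $N^{-s/(2s+1)}$ on a ball $\mathcal W^s(B)$ defined by decay of the output coordinates. They attain this rate on diagonal, additive and block classes, in which no coordinate interacts with more than one other. They have no matching upper bound on the full ball. For their classes $\mathcal C$ and $\mathcal K$ of interaction order $q$ they give upper bounds, and list as open the matching lower bounds for $\mathcal K$ and for $\mathcal C$ with $q\ge2$.

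Our objective is to find the rates on these larger classes. The table summarizes the results in expected norm. Here $t$ is the input regularity, $\varpi$ is the analytic index, and $r=\max(s,t)$.

| Class | JCG | This article |
|---|---|---|
| $\mathcal W^s(B)$ | $\gtrsim N^{-s/(2s+1)}$ | between $B/2$ and $B$ |
| Lipschitz maps in $\mathcal W^s(B)$ | $\gtrsim N^{-s/(2s+1)}$ | $\asymp(\log N)^{-s(2s+1)/(4s+1)}$ |
| Transport maps in $\mathcal C$, $q\ge2$ | $\lesssim N^{-s/(2s+q)}$ | $\asymp N^{-s/(2s+q)}$, with $q-1$ in place of $q$ if $q=m$ is odd |
| $\mathcal K$ | $\le N^{-1/(2+q/s+\log3/\varpi)+o(1)}$ if $\varpi>\frac12\log3$ | $N^{-1/\max(2+1/s,\,2+q/r)}$ times an exact logarithmic factor, if $\varpi>\frac{2r}{2r+1}$ |

For $\mathcal K$ we also give an upper bound for every $\varpi>0$. When $t\le qs$, we locate the value of $\varpi$ below which the exponent in the last row fails.

In finite dimension, minimax rates for transport maps were obtained by Hütter and Rigollet (2021). Ponnoprat and Imaizumi (2025) study unpaired samples in infinite dimension. They find polylogarithmic bounds under ordinary smoothness and polynomial rates under coordinatewise smoothness.

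The paired model is also a problem of operator learning. Adcock, Maier and Parhi (2025) show that bounded Lipschitz operators admit no algebraic rate, and Liu (2026) finds the sharp logarithmic rates under product measures. There the Lipschitz condition refers to the ambient norm, so decay of the covariance limits the influence of distant inputs. Our Lipschitz condition treats all standardized inputs alike, and their influence is limited only through the gradient structure. The trigonometric tensor in our logarithmic lower bound, and the argument that most of it lies outside the sampled span, appear in Liu's paper. We use that field as the phase of rapid oscillations, which resemble those in the approximation counterexample of JCG (Section S2.1). Hoang, Wang and Zech (2026) obtain algebraic rates, sharp up to an arbitrarily small power, for holomorphic operators with uniformly distributed input coordinates.

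Our estimator repeatedly fits the coefficients of a residual on fresh data. This device is due to Wasilkowski and Woźniakowski (2007) and was refined by Krieg (2019), in settings where the sampling density can be chosen. Sample sizes exponential in the degree occur in the analysis of Hermite regression by Hampton and Doostan (2015). Gaussian priors on ellipsoids go back to Pinsker (1980); see Pathak, Wainwright and Xiao (2024) for random design.

Section 2 sets out the model and the estimator. Section 3 contains the approximation bounds and the oracle inequality. Section 4 treats the full ball, Section 5 treats finite interaction order, and Section 6 records what remains open. The longer proofs are in the Supplementary Material.

## 2 Setup and sieve estimator

### 2.1 Gaussian coordinates and the paired model

Standardized principal components identify $\gamma$ with the law of an i.i.d. $N(0,1)$ sequence $z=(z_k)_{k\ge1}$, and the Cameron–Martin space $\mathcal H$ with $\ell^2$. A *gradient map* is $T=I+u$ with $u=\nabla\phi$, where $\phi$ lies in the Gaussian Sobolev space $\mathbb D^{1,2}$. The data are
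$$Z_i\sim\gamma,\qquad D_{ik}=u_k(Z_i)+\xi_{ik},\qquad \xi_{ik}\sim N(0,\sigma^2),\qquad i\le N,\ k\ge1,$$
with all $Z_i$ and $\xi_{ik}$ independent. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the norm of $L^2(\gamma)$ or $L^2(\gamma;\ell^2)$. The minimax risk of a class $\mathcal G$ is
$$\mathcal R_N(\mathcal G)=\inf_{\widehat T}\sup_{T\in\mathcal G}\mathbb E_T\|\widehat T-T\|.$$
The symbols $\lesssim$ and $\asymp$ refer to large $N$, with constants depending on $\sigma$ and the class parameters.

The *transport subclass* $\mathcal G^{\rm OT}$ consists of the maps in $\mathcal G$ whose potential is $1$-convex. This means that $h\mapsto\phi(z+h)+|h|^2/2$ is convex on $\ell^2$ for almost every $z$.

Our lower bounds for transport subclasses use only potentials of finitely many variables, with $\phi+|z|^2/2$ strongly convex and $\nabla\phi$ locally Lipschitz. The resulting maps are optimal and are locally bi-Lipschitz bijections. Hence $T_\#\gamma$ is equivalent to $\gamma$, as the standing assumptions of JCG require.

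### 2.2 Regularity classes

Let $h_n$ be the orthonormal Hermite polynomials, and put $H_\alpha=\prod_jh_{\alpha_j}(z_j)$. For a multi-index, $|\alpha|=\sum_j\alpha_j$, and $e_k$ denotes the $k$th unit multi-index. Up to a constant, $\phi=\sum_{\alpha\ne0}c_\alpha H_\alpha$. Since $\partial_kH_\alpha=\sqrt{\alpha_k}H_{\alpha-e_k}$, the fields $\nabla H_\alpha$ are orthogonal with squared norms $|\alpha|$. For an index set $\mathcal I$, put $T_{\mathcal I}=I+\sum_{\alpha\in\mathcal I}c_\alpha\nabla H_\alpha$.

For $s,t,\varpi>0$ and $w_s(\alpha)=\sum_jj^{2s}\alpha_j$, the three norms of JCG are
$$\begin{aligned}
\|T\|_{\rm out}^2&=\sum_kk^{2s}\|u_k\|^2=\sum_\alpha c_\alpha^2w_s(\alpha),\\
\|T\|_{\rm in}^2&=\sum_jj^{2t}\|\partial_ju\|^2=\sum_\alpha c_\alpha^2(|\alpha|-1)w_t(\alpha),\\
\|T\|_{\rm ch}^2&=\sum_\alpha c_\alpha^2|\alpha|e^{2\varpi|\alpha|}.
\end{aligned}$$
A map has *interaction order $q$* if $c_\alpha=0$ whenever $\alpha$ has more than $q$ nonzero entries. With all radii positive, their classes are the following.

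- $\mathcal W^s(B)$ is defined by $\|T\|_{\rm out}\le B$.
- $\mathcal W^{s,t}$ is defined by $\|T\|_{\rm out}\le B_1$ and $\|T\|_{\rm in}\le B_2$.
- $\mathcal C_{q,m}$ consists of the maps in $\mathcal W^s(B)$ of interaction order $q$ with $c_\alpha=0$ for $|\alpha|>m$.
- $\mathcal K$ consists of the maps in $\mathcal W^{s,t}$ of interaction order $q$ with $\|T\|_{\rm ch}\le B_3$.

For $L>0$ we also write $T\in\mathrm{Lip}(L)$ if every $u_k$ is in $\mathbb D^{1,2}$ and the matrix $(\partial_ju_k)$ has operator norm at most $L$ almost everywhere. The diagonal and block classes of JCG lie in $\mathcal W^s(B)\cap\mathrm{Lip}(L)$ for suitable $B$ and $L$.

### 2.3 A residual-corrected Hermite estimator

Fix $q$. Let $\mathcal I_{d,m}$ be the set of indices supported in $[d]=\{1,\dots,d\}$ with $1\le|\alpha|\le m$ and at most $q$ nonzero entries. The sieve is a finite set
$$\mathcal I\subset\mathcal I_{d,m}\cup\{e_k:k\ge1\}.$$

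For $\Delta>0$, put $\tilde h_0=1$. For $n\ge1$, let $\tilde h_n$ be $h_n\mathbf 1\{h_n^2\le e^{2n+\Delta}\}$ minus its mean. Set $\widetilde H_\beta=\prod_j\tilde h_{\beta_j}(z_j)$. The estimator uses $\Delta=(\log N)^{3/4}$ and the test functions $b_\beta=\mathbf 1_{\mathcal E}\widetilde H_\beta$, where
$$\mathcal E=\Big\{z:\ \sum_{j\le d}\tilde h_n(z_j)^2\le2d+16e^{2n+\Delta}\log N\ \text{ for }1\le n\le m\Big\}.$$

The coefficient $c_\alpha$ can be read from any output coordinate in the support of $\alpha$. We read it from a set $S_\alpha$, chosen by one of two rules.

- The *full rule* takes $S_\alpha=\operatorname{supp}\alpha$.
- The *reduced rule* removes from the support one coordinate of largest degree, unless the support is a singleton.

Put $\nu_\alpha=\sum_{k\in S_\alpha}\alpha_k$. Split the sample into $J=\lceil\log N\rceil$ batches of size $\lfloor N/J^2\rfloor$, followed by one batch containing the rest. Start from $\hat c=0$. On each batch in turn, of size $n$, form $\hat u=\sum_{\alpha\in\mathcal I}\hat c_\alpha\nabla H_\alpha$ and update all coefficients by
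$$\hat c_\alpha\leftarrow\hat c_\alpha+\frac1{n\nu_\alpha}\sum_{i\in\text{batch}}\sum_{k\in S_\alpha}\sqrt{\alpha_k}\,\big(D_{ik}-\hat u_k(Z_i)\big)\,b_{\alpha-e_k}(Z_i).\tag{1}$$
The estimator is $\widehat T=I+\hat u$, computed from the final coefficients.

## 3 Approximation and stochastic analysis

### 3.1 Approximation by weighted index sets

The first lemma shows that, for a Lipschitz gradient, output regularity alone gives uniform finite-dimensional approximation.

**Lemma 1.** *For $W\ge1$, let $\mathcal J_s(W)=\{\alpha\ne0:w_s(\alpha)\le W\}$. Then $\log|\mathcal J_s(W)|\le C_sW^{1/(2s+1)}$. Moreover, $\|T-T_{\mathcal I}\|^2$ is at most a constant times*

1. *$W^{-2s/(4s+1)}$ on $\mathcal W^s(B)\cap\mathrm{Lip}(L)$, for $\mathcal I=\mathcal J_s(W)$;*
2. *$W^{-1/2}$ on $\mathcal W^{s,t}$, for $\mathcal I=\mathcal J_s(W)$;*
3. *$W^{-1}$ on $\mathcal W^{s,t}$, for $\mathcal I=\mathcal J_t(W)\cup\{e_k:k^{2s}\le W\}$.*

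*Proof.* For $b>0$, comparison with an integral gives
$$|\mathcal J_s(W)|\le e^{bW}\prod_j(1-e^{-bj^{2s}})^{-1}\le\exp(bW+Cb^{-1/(2s)}).$$
Take $b=W^{-2s/(2s+1)}$.

For $\mathcal I=\mathcal J_s(W)$ and any integer $n\ge1$,
$$\|T-T_{\mathcal I}\|^2\le\frac nW\|T\|_{\rm out}^2+\sum_{|\alpha|>n}c_\alpha^2|\alpha|.$$
In case 1, $\sum_\alpha c_\alpha^2\alpha_k(|\alpha|-1)=\|\nabla u_k\|^2\le L^2$ for each $k$. Hence $\sum_{|\alpha|>n}c_\alpha^2\alpha_k\le\min(L^2/n,\|u_k\|^2)$. Summing over $k$ bounds the last term of the display by $dL^2/n+B^2d^{-2s}$, for every $d$. Take $d\asymp W^{1/(4s+1)}$ and $n\asymp d^{2s+1}$.

In case 2 the last term is at most $B_2^2/n$, and we take $n\asymp\sqrt W$. In case 3 the omitted linear terms contribute at most $B_1^2/W$. The other omitted terms contribute at most $2B_2^2/W$, because $|\alpha|\le2(|\alpha|-1)$. ∎

For $\mathcal K$, the sum of the three squared norms is
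$$\|\phi\|_*^2:=\sum_\alpha a_\alpha|\alpha|c_\alpha^2,\qquad a_\alpha=\frac{w_s(\alpha)}{|\alpha|}+\Big(1-\frac1{|\alpha|}\Big)w_t(\alpha)+e^{2\varpi|\alpha|}.$$
Let $\mathcal I(\lambda)$ consist of the nonzero indices with at most $q$ nonzero entries and $a_\alpha\le\lambda$. On $\mathcal K$,
$$\|T-T_{\mathcal I(\lambda)}\|^2\le(B_1^2+B_2^2+B_3^2)/\lambda.\tag{2}$$
To count these indices, define
$$r=\max(s,t),\qquad\Sigma(x)=\sum_{1\le n\le x}n^{-1/(2r)},\qquad
\ell(x)=\begin{cases}\Sigma(x)^q,&t\ge s,\\ x\,\big(x^{1/(2r)}\Sigma(x)\big)^{q-1},&t<s.\end{cases}$$
If $r>1/2$, then $\ell(x)\asymp x^{q(1-1/(2r))}$ in the first case and $\ell(x)\asymp x^q$ in the second.

**Lemma 2.** *Let $\lambda\to\infty$. The set $\mathcal I(\lambda)$ has at most $\lambda^{1/(2s)}$ indices of degree one. Its other indices lie in $\mathcal I_{d_\lambda,m_\lambda}$, where*
$$m_\lambda=\lfloor\log\lambda/(2\varpi)\rfloor,\qquad d_\lambda=\lceil(2\lambda m_\lambda)^{1/(2r)}\rceil.$$
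*For each fixed $c>0$,*
$$\#\{\alpha\in\mathcal I(\lambda):2\le|\alpha|\le c\log\lambda\}\asymp\lambda^{q/(2r)}\ell(\log\lambda).$$

*Proof.* The first claim follows from $a_{e_k}\ge k^{2s}$. If $|\alpha|\ge2$ and $a_\alpha\le\lambda$, then
$$|\alpha|\le m_\lambda,\qquad j^{2t}\alpha_j\le2\lambda,\qquad j^{2s}\alpha_j\le\lambda|\alpha|\quad\text{for all }j.$$
This proves the second claim. It also shows that only $O((d_\lambda m_\lambda)^{q-1})=o(\lambda^{q/(2r)})$ of these indices have fewer than $q$ nonzero entries.

Up to the factor $q!$, the remaining indices correspond to distinct positions $j_1,\dots,j_q$ with positive degrees $n_1,\dots,n_q$. Put $J_i=(\lambda/n_i)^{1/(2r)}$ if $t\ge s$, and $J_i=(\lambda|\alpha|/n_i)^{1/(2r)}$ otherwise. Membership in $\mathcal I(\lambda)$ implies $j_i\le CJ_i$ for all $i$.

Conversely, membership follows from $j_i\le c'J_i$ and $n_i\le c'\log\lambda$ for all $i$, if $c'$ is small. Here we use $w_s\le w_t$ when $t\ge s$, and $w_t(\alpha)\le\lambda^{t/s+o(1)}$ when $t<s$. The $J_i$ tend to infinity uniformly, so distinctness costs only a constant factor.

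The count is therefore bounded above and below by constant multiples of sums $\sum_{n\in[M]^q}\prod_iJ_i$ with $M\asymp\log\lambda$. If $t\ge s$, such a sum equals $\lambda^{q/(2r)}\Sigma(M)^q$. If $t<s$, grouping by the largest degree $x\asymp|\alpha|$ gives the order
$$\lambda^{q/(2r)}\sum_{x\le M}\big(x^{1/(2r)}\Sigma(x)\big)^{q-1}\asymp\lambda^{q/(2r)}\ell(M).$$
Omitting $n_1=1$ when $q=1$ changes neither order. ∎

### 3.2 An oracle inequality

Define
$$V=\sum_{\alpha\in\mathcal I}\frac{|\alpha|}{\nu_\alpha},\qquad
\Lambda=\begin{cases}d^{q-1}e^{2m}&\text{for the full rule},\\ d^q+d^{(q-2)_+}e^{2m}&\text{for the reduced rule}.\end{cases}$$
Under the full rule, $V=|\mathcal I|$. Under the reduced rule, an index contributes at most $|\alpha|$ to $V$.

**Theorem 3.** *Let $\delta>0$, $N\ge N_0(q,\delta)$ and $\Lambda\le N^{1-\delta}$. For every gradient map $T$ and every $\sigma\ge0$, the estimator (1) satisfies*
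$$\mathbb E\|\widehat T-T\|^2\le\Big(1+\frac C{\log N}\Big)\Big(\|T-T_{\mathcal I}\|^2+\frac{\sigma^2V}N\Big)+\frac{\|T-I\|^2}{N^2},$$
*where $C$ is an absolute constant.*

The proof is in Section S2. For Hermite sieves, this removes the localization, concentration and conditioning hypotheses of Theorem 3.7 of JCG. It also removes the factor $9^{m-1}$ from their Theorem 5.2. The exponential dependence on the degree now appears only in the condition on $\Lambda$.

## 4 Minimax rates on the full regularity class

**Theorem 4.** *Let $s,t>0$ and $\sigma\ge0$.*

*(a) For every $N$,*
$$B/2\le\mathcal R_N(\mathcal W^s(B)^{\rm OT})\le\mathcal R_N(\mathcal W^s(B))\le B.$$

*(b) For $\mathcal G=\mathcal W^s(B)\cap\mathrm{Lip}(L)$,*
$$\mathcal R_N(\mathcal G^{\rm OT})\asymp\mathcal R_N(\mathcal G)\asymp(\log N)^{-s(2s+1)/(4s+1)}.$$

*(c) For $\mathcal G=\mathcal W^{s,t}\cap\mathrm{Lip}(L)$,*
$$\mathcal R_N(\mathcal G^{\rm OT})\asymp\mathcal R_N(\mathcal G)\asymp(\log N)^{-\max\{(2s+1)/4,\ (2t+1)/2\}}.$$

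*The lower bounds in (b) and (c) hold already for smooth maps with $\frac12I\preceq\nabla T\preceq\frac32I$.*

The proof is in Section S3. The gradient structure is essential for Lemma 1, and hence for our upper bound in (b). Small multiples of the fields $(\sin z_j,0,0,\dots)$, $j\ge2$, satisfy the output and Lipschitz constraints but are not gradients, and they form an infinite separated set.

The hardest maps in (b) oscillate quickly in about $(\log N)^{(2s+1)/(4s+1)}$ leading coordinates. Their phases depend on the next $2\log N$ coordinates.

## 5 Interaction order and chaos degree

Throughout this section, $\sigma>0$.

### 5.1 Bounded degree

**Theorem 5.** *Let $1\le q\le m$. Put $q_*=q-1$ if $q=m\ge3$ is odd, and $q_*=q$ otherwise. Then*
$$\mathcal R_N(\mathcal C_{q,m})\asymp N^{-s/(2s+q)},\qquad\mathcal R_N(\mathcal C_{q,m}^{\rm OT})\asymp N^{-s/(2s+q_*)}.$$

The case $q=1$, $m\ge2$ is Corollary 5.3 of JCG. The difficulty for $q\ge3$ is that no nonzero multilinear form of degree $q$ is $1$-convex. Adding a radial polynomial restores convexity, as in difference-of-convex decompositions (see Ahmadi and Hall, 2018). Section S4 shows that one radial correction of negligible norm serves for most random forms at once.

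### 5.2 Growing degree

Put
$$\rho_N=N^{-s/(2s+1)}+\Big(\frac{\ell(\log N)}N\Big)^{r/(2r+q)},\qquad\varpi_c=\frac{2r}{2r+\min(q,2)},$$
$$\kappa=\max\Big\{2+\frac1s,\ \ 2+\frac qr,\ \ \frac2\varpi+\frac{(q-2)_+}r\Big\}.$$
The third entry of $\kappa$ is at most the second exactly when $\varpi\ge\varpi_c$.

**Theorem 6.** *Let $q\ge1$ and $s,t,\varpi>0$.*

*(a) $\mathcal R_N(\mathcal K)\ge\mathcal R_N(\mathcal K^{\rm OT})\gtrsim\rho_N$.*

*(b) If $\varpi>2r/(2r+1)$, or if $t>qs$ and $\varpi\ge\varpi_c$, then*
$$\mathcal R_N(\mathcal K)\asymp\mathcal R_N(\mathcal K^{\rm OT})\asymp\rho_N.$$

*(c) In all cases, $\mathcal R_N(\mathcal K)\le N^{-1/\kappa+o(1)}$.*

*(d) If $\varpi<\varpi_c$, then $\mathcal R_N(\mathcal K)\gtrsim N^{-r/(2r+q)+\delta}$ for some $\delta>0$.*

The proof is in Section S5. There are two regimes.

- If $t>qs$ and $\varpi\ge\varpi_c$, the minimax rate is exactly $N^{-s/(2s+1)}$. Nonlinear maps with overlapping interactions and unbounded degree are then no harder to estimate than diagonal linear maps.
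- If $t\le qs$, then $\mathcal R_N(\mathcal K)=N^{-r/(2r+q)+o(1)}$ if and only if $\varpi\ge\varpi_c$.

Theorem 5.4 of JCG requires $\varpi>\frac12\log3$ and has $2+q/s+\log3/\varpi$ in place of $\kappa$. This number strictly exceeds each entry of $\kappa$, since $(2-\log3)/\varpi<2$ on that range. For example, at $q=2$, $s=1$, $t=3$ and $\varpi=1$, their exponent is about $0.196$, while the minimax rate is $N^{-1/3}$.

## 6 Discussion

Output regularity alone permits no uniformly consistent estimator, and a Lipschitz bound yields only a logarithmic rate. Finite interaction order together with chaos decay gives polynomial rates. In that setting the input index enters the exponent, although it affected only logarithms in the earlier bound.

Three points about $\mathcal K$ are not settled here. We do not determine the exponent throughout the range $\varpi<\varpi_c$. The maps used for Theorem 6(d) need not be $1$-convex, so the threshold for $\mathcal K^{\rm OT}$ may be smaller. For $t\le qs$ and $\varpi_c\le\varpi\le2r/(2r+1)$, we identify the exponent but not the subpolynomial factor.

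All our results concern a Gaussian source and known regularity indices. As in JCG, the estimators are gradient maps that are not constrained to be $1$-convex.

---

# Supplementary Material

## S1 Three auxiliary lemmas

We use hypercontractivity in the following form (Janson, 1997, Chapter 5): a polynomial $f$ of degree at most $n$ satisfies $\|f\|_{L^p(\gamma)}\le(p-1)^{n/2}\|f\|$ for $p\ge2$.

**Lemma S1.** *Let $\Delta>0$, $m\ge1$ and $\eta=\big(1+\sqrt m\,e^{-\Delta^2/(16m)}\big)^q-1$. Then $\|\tilde h_n\|\le1$ and $\tilde h_n^2\le4e^{2n+\Delta}$. For finite sums over indices with $|\beta|\le m$ and at most $q$ nonzero entries,*
$$\Big\|\sum_\beta x_\beta(\widetilde H_\beta-H_\beta)\Big\|\le\eta|x|.$$

*Proof.* The first two bounds follow from the definition. For $1\le n\le m$ and $b>0$, hypercontractivity gives $\mathbb E|h_n|^{2+2b}\le e^{2nb(1+b)}$. With $b=\Delta/(4n)$,
$$\|\tilde h_n-h_n\|^2\le\mathbb E\big[h_n^2\mathbf 1\{h_n^2>e^{2n+\Delta}\}\big]\le e^{2nb^2-b\Delta}\le e^{-\Delta^2/(8m)}.$$
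So on the span of $h_1,\dots,h_m$, the linear map $h_n\mapsto\tilde h_n$ differs from the inclusion by at most $\sqrt m\,e^{-\Delta^2/(16m)}$ in operator norm. Taking tensor powers proves the claim for indices with a common support. Sums belonging to different supports are orthogonal, because $h_n$ and $\tilde h_n$ are centered for $n\ge1$. ∎

**Lemma S2.** *Let $F$ be an $M$-Lipschitz map from a subset of $[-M,M]^n$ to $\mathbb R^p$. Suppose $M\ge\max(n,2)$ and $|F|\le v$, where $v\ge1$. For $g\sim N(0,I_p)$,*
$$\mathbb E\sup|\langle g,F\rangle|\le Cv\sqrt{n\log M}.$$

*Proof.* For $\epsilon\le v$, the range of $\pm F$ has covering number $\mathcal N(\epsilon)\le(CM^3v/\epsilon)^n$. Dudley's (1967) inequality bounds the expectation by $C\int_0^v\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$. ∎

The last lemma is a Bayesian lower bound in which some linear information about the parameter may be revealed without noise.

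**Lemma S3.** *Let $u_\theta=u_0+\sum_{a\le p}\theta_av_a$, where the fields $v_a$ have finitely many nonzero coordinates and $\|\sum_a\theta_av_a\|\ge|\theta|/2$ for all $\theta$. Let $\mathsf A,\mathsf X$ be matrices depending on the design. Assume that $(u_\theta(Z_i))_{i\le N}$ equals $\mathsf X\theta$ plus a function of $\mathsf A\theta$ and the design, and that*
$$\mathbb E\operatorname{rank}\mathsf A\le p/16,\qquad\tau^2\,\mathbb E\|\mathsf X\|_F^2\le\sigma^2p/16.$$
*Assume also that $I+u_\theta\in\mathcal G$ with probability at least $7/8$ when $\theta\sim N(0,\tau^2I_p)$. Then $\mathcal R_N(\mathcal G)\ge c\tau\sqrt p$ for $p\ge p_0$, where $c>0$ and $p_0$ are absolute.*

*With $\mathsf A=0$, the two displayed conditions hold whenever $N\tau^2\max_a\|v_a\|^2\le\sigma^2/16$.*

*Proof.* Projecting an estimator onto the affine family does not increase its error, so it suffices to consider estimators $\hat\theta$. Give the statistician the design, $\mathsf A\theta$ and $\mathsf X\theta+\xi$, which together determine the data. The posterior is Gaussian on a translate of $\ker\mathsf A$. Its precision is the compression of $\tau^{-2}I+\sigma^{-2}\mathsf X^\top\mathsf X$ to $\ker\mathsf A$.

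By Markov's inequality, with probability at least $1/2$ we have both $\operatorname{rank}\mathsf A\le p/4$ and $\tau^2\|\mathsf X\|_F^2\le\sigma^2p/4$. On this event at most $p/4$ eigenvalues of the precision exceed $2\tau^{-2}$. Hence at least $p/2$ eigenvalues of the posterior covariance are at least $\tau^2/2$.

Among balls of a given radius, the one centered at the mean has the largest Gaussian measure (Anderson, 1955). The posterior probability of $|\hat\theta-\theta|^2\le p\tau^2/8$ is therefore at most $\mathbb P(\chi^2_{\lceil p/2\rceil}\le p/4)\le1/2$. So with joint probability at least $1/4-1/8$, the map lies in $\mathcal G$ and $|\hat\theta-\theta|^2>p\tau^2/8$. ∎

## S2 Proof of Theorem 3

The condition on $\Lambda$ implies $m\le\frac12\log N$. All asymptotic statements in this section are uniform given $q$ and $\delta$.

**Accuracy of the test functions.** A sum $Y$ of independent variables with values in $[0,b]$ satisfies $\mathbb Ee^{Y/b}\le e^{2\mathbb EY/b}$. Applying this with $b=4e^{2n+\Delta}$ gives $\gamma(\mathcal E^c)\le mN^{-4}$. Thus a polynomial $f$ of degree at most $m$ satisfies
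$$\|f\mathbf 1_{\mathcal E^c}\|\le3^{m/2}\gamma(\mathcal E^c)^{1/4}\|f\|\le N^{-1/2}\|f\|.$$
Together with Lemma S1, this gives $\|\sum x_\beta(b_\beta-H_\beta)\|\le\eta'|x|$, where $\eta'=\eta+N^{-1/2}$ and $\beta$ ranges over the indices of that lemma. By duality,
$$\sum_\beta\langle f,b_\beta-H_\beta\rangle^2\le\eta'^2\|f\|^2\qquad\text{for all }f\in L^2(\gamma).\tag{S1}$$
Since $\Delta^2/m\ge\sqrt{\log N}$, the number $\eta'$ decays faster than any power of $\log N$.

**Size of the test functions.** We claim that, for all $k$ and $z$,
$$\sum_{\alpha\in\mathcal I:\,k\in S_\alpha}b_{\alpha-e_k}(z)^2\le\Gamma:=qm^q(18e^\Delta\log N)^q\Lambda.\tag{S2}$$
For $k>d$ the sum is at most one. For $k\le d$, group the indices by $n_0=\alpha_k$ and by the list $n_1,\dots,n_l$ of their other nonzero degrees, where $l\le q-1$. There are at most $qm^q$ groups. Each contributes at most
$$\mathbf 1_{\mathcal E}\,\tilde h_{n_0-1}(z_k)^2\prod_{i=1}^l\sum_{j\le d}\tilde h_{n_i}(z_j)^2\le(18e^\Delta\log N)^q\,\Pi,\qquad\Pi:=e^{2n_0}\prod_{i=1}^l\max(d,e^{2n_i}).$$
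Always $\Pi\le d^{q-1}e^{2m}$, which settles the full rule. Under the reduced rule there are three cases.

- If $l=0$, then $\Pi\le e^{2m}$.
- If $e^{2n_i}>d$ for some $i\ge1$, then $\Pi\le d^{q-2}e^{2m}$.
- Otherwise $\Pi\le d^q$, because the rule ensures $n_0\le\max_{i\ge1}n_i$.

This proves (S2). Note that $\Gamma\le N^{1-\delta+o(1)}$.

**One update.** Condition on the earlier batches, and let $v=u-\hat u$ be the current residual. Put
$$x_{\alpha k}=\frac1n\sum_{i\in\text{batch}}v_k(Z_i)b_{\alpha-e_k}(Z_i)-\langle v_k,H_{\alpha-e_k}\rangle.$$
Bounding the squared means by (S1) and the variances by (S2) gives
$$\sum_k\sum_{\alpha:\,k\in S_\alpha}\mathbb Ex_{\alpha k}^2\le(\eta'^2+\Gamma/n)\|v\|^2.$$
The residual is a gradient, so $\langle v_k,H_{\alpha-e_k}\rangle=\sqrt{\alpha_k}(c_\alpha-\hat c_\alpha)$. After the update, the error in coefficient $\alpha$ is therefore
$$\nu_\alpha^{-1}\sum_{k\in S_\alpha}\sqrt{\alpha_k}\,x_{\alpha k}$$
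plus a noise term. The noise term is centered given the design. Its variance is at most $\sigma^2/(n\nu_\alpha)$, since $\|b_\beta\|\le1$. By Cauchy–Schwarz, the square of the displayed term is at most $\nu_\alpha^{-1}\sum_{k\in S_\alpha}x_{\alpha k}^2$.

Multiply by $|\alpha|\le m$ and sum over $\mathcal I$. With $\mathsf b=\|T-T_{\mathcal I}\|$, the new residual satisfies
$$\mathbb E\|v^{\rm new}\|^2\le\mathsf b^2+\sigma^2V/n+m(\eta'^2+\Gamma/n)\|v\|^2.\tag{S3}$$

**Iteration.** For large $N$, the last coefficient in (S3) is at most $\vartheta=(\log N)^{-3}$ for every batch. After $J$ batches the risk is at most
$$\vartheta^J\|u\|^2+2\mathsf b^2+4J^2\sigma^2V/N.$$
The final batch has size at least $N(1-1/J)$. One more application of (S3) proves the theorem, because $\vartheta J^2=O(1/\log N)$ and $\vartheta^J\le N^{-2}$. ∎

## S3 Proof of Theorem 4

### S3.1 Part (a)

The estimator $I$ has risk at most $B$. For the lower bound, compare $I$ with the transport map whose only nonzero displacement is $u_1=b(z_1-R)_+$, where $b>0$ is chosen so that $\|u_1\|=B$. The two maps produce the same data when $\max_iZ_{i1}\le R$. By the triangle inequality, the two risks of any estimator sum to at least $B\,\mathbb P(\max_iZ_{i1}\le R)$. Let $R\to\infty$. ∎

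### S3.2 Upper bounds in (b) and (c)

Take an index set from Lemma 1, with $W=(c\log N)^{2s+1}$ in cases 1 and 2, and $W=(c\log N)^{2t+1}$ in case 3. For small $c$ it has at most $\sqrt N$ elements. These are supported in $[K_0]$, where $K_0$ is bounded by a power of $\log N$.

Let $\bar D_{ik}$ be $D_{ik}$ clipped to $[-M,M]$, with $M=N^{1/8}$, and estimate
$$\hat c_\alpha=\frac1{N|\alpha|}\sum_{i\le N}\sum_{k\le K_0}\bar D_{ik}\,\partial_kH_\alpha(Z_i),\qquad\alpha\in\mathcal I.$$
Then $|\alpha|\operatorname{Var}\hat c_\alpha\le K_0M^2/N$. The mean of the fitted displacement is the orthogonal projection onto the sieve of the field with coordinates $\bar u_k=\mathbb E[\bar D_{1k}\mid Z_1=\cdot\,]$, $k\le K_0$.

Since $\|u_k\|$ is bounded and $|\nabla u_k|\le L$, Gaussian concentration gives $\mathbb ED_{1k}^4\le C$. Hence $\|\bar u_k-u_k\|^2\le C/M^2$, and
$$\mathbb E\|\widehat T-T\|^2\le\|T-T_{\mathcal I}\|^2+CK_0N^{-1/4}.$$
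Lemma 1 now gives both upper bounds. For (c) we use the better of cases 2 and 3. ∎

### S3.3 Lower bounds in (b) and (c)

**The prior.** Let $K=\lceil2\log N\rceil$, and choose
$$\begin{aligned}
&d=\lceil K^{(2s+1)/(4s+1)}\rceil,&&\omega^2=d^{2s+1}&&\text{for (b)},\\
&d=1,&&\omega^2=\max(K^{s+1/2},K^{2t+1})&&\text{for (c)}.
\end{aligned}$$
In both cases $d\le K$ and $\omega^2\ge K^{1+\delta}$ for some $\delta>0$. For (b) this uses $(2s+1)^2>4s+1$.

Write $x$ for the first $d$ coordinates of $z$ and $y$ for the next $K$. As in Liu (2026), let
$$\Phi(y)=\bigotimes_{j\le K}(\cos y_j,\sin y_j),\qquad G_k(y)=\langle g_k,\Phi(y)\rangle,$$
where $g_1,\dots,g_d$ are independent standard Gaussian vectors in $\mathbb R^{2^K}$. For a small constant $c>0$, define
$$\phi(x,y)=\frac c{\omega^2}\sum_{k\le d}\sin\big(\omega x_k+G_k(y)\big).$$

We have $\langle\Phi(y),\Phi(y')\rangle=\prod_j\cos(y_j-y_j')=\mathbb Ee^{\mathrm i\langle\varepsilon,y-y'\rangle}$, where $\varepsilon$ is a vector of independent signs. Therefore
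$$|\partial_{w_1}\cdots\partial_{w_i}\Phi|^2=\mathbb E\prod_{a\le i}\langle\varepsilon,w_a\rangle^2\le15\qquad(i\le3,\ |w_a|\le1).\tag{S4}$$
Also, $\Phi,\partial_1\Phi,\dots,\partial_K\Phi$ are orthonormal at each point. So for fixed $y$, the variables $G_k(y)$ and $\partial_jG_k(y)$ are independent standard normals.

**Membership in the class.** For $i=1,2$, put $\Gamma_i=\sup_{y,\,|w|\le1}|(\partial_w^iG_k(y))_{k\le d}|$. Apply Lemma S2 to $(a,w,y)\mapsto a\otimes\partial_w^i\Phi(y)$, with $a\in\mathbb R^d$, $|a|,|w|\le1$ and $y\in[0,2\pi]^K$. By (S4), $\mathbb E\Gamma_i\le C\sqrt{K\log K}$.

Thus $\Gamma_1,\Gamma_2\le\sqrt K\log K$ with probability tending to one. On that event, for large $N$,
$$\sup_z\|\nabla^2\phi(z)\|_{\rm op}\le\frac c{\omega^2}\big(2\omega^2+2\Gamma_1^2+\sqrt d\,\Gamma_2\big)\le3c.$$
Treating the $x$ and $y$ derivatives separately and using the independence above,
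$$\mathbb E\|T\|_{\rm out}^2\le c^2\Big(\frac{d^{2s+1}}{\omega^2}+\frac{(2K)^{2s}dK}{\omega^4}\Big)\le Cc^2.$$
In case (c), direct differentiation gives $\mathbb E|\nabla\partial_x\phi|^2\le Cc^2$ and $\mathbb E|\nabla\partial_{y_j}\phi|^2\le Cc^2(\omega^2+K)/\omega^4$ at each point. Hence
$$\mathbb E\|T\|_{\rm in}^2\le Cc^2(1+K^{2t+1}/\omega^2)\le C'c^2.$$
Take $3c\le\min(L,1/2)$. By Markov's inequality, with probability at least $1-Cc^2-o(1)$, the map lies in $\mathcal G^{\rm OT}$ and satisfies $\frac12I\preceq\nabla T\preceq\frac32I$.

**Posterior uncertainty.** Let $Y_i$ be the $y$-block of $Z_i$. Reveal the design, the noise, and all values $G_k(Y_i)$ and $\nabla G_k(Y_i)$. These determine the data. Let $P$ be the projection onto the span of all $\Phi(Y_i)$ and $\partial_j\Phi(Y_i)$, which has rank at most $N(K+1)$. Conditionally, $G_k(y)$ is Gaussian with variance $1-|P\Phi(y)|^2$.

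The matrix $\int\Phi\Phi^\top d\gamma$ is the $K$th tensor power of $\frac12\operatorname{diag}(1+e^{-2},1-e^{-2})$. Since $(1+e^{-2})/2<e^{-1/2}$,
$$\int|P\Phi|^2d\gamma\le N(K+1)\Big(\frac{1+e^{-2}}2\Big)^K\to0.$$
So for large $N$ the conditional variance lies in $[1/2,1]$ on a set of $y$ of measure at least $1/2$. By periodicity and compactness, there is an absolute $c_0>0$ such that $\operatorname{Var}\cos X\ge c_0$ for every Gaussian $X$ with variance in $[1/2,1]$.

For $k\le d$ we have $u_k=(c/\omega)\cos(\omega x_k+G_k(y))$. Clip the corresponding coordinates $\hat u_k$ of any estimator to $[-c/\omega,c/\omega]$, which does not increase the loss. Put $\mathcal Q=\sum_{k\le d}\|\hat u_k-u_k\|^2$ and $\epsilon^2=c^2d/\omega^2$. Then
$$\mathcal Q\le4\epsilon^2,\qquad\mathbb E\mathcal Q\ge c_0\epsilon^2/2,$$
so $\mathbb P(\mathcal Q\ge c_0\epsilon^2/4)\ge c_0/16$.

Choose $c$ so that membership fails with probability at most $c_0/32$. It follows that $\mathcal R_N(\mathcal G^{\rm OT})\gtrsim\sqrt d/\omega$, which is the asserted rate in both cases. ∎

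## S4 Proof of Theorem 5

**Upper bounds.** On $\mathcal C_{q,m}$ we have $\|T-T_{\mathcal I_{d,m}}\|^2\le mB^2d^{-2s}$, and $|\mathcal I_{d,m}|\lesssim d^q$. Theorem 3 with the full rule and $d=\lceil N^{1/(2s+q)}\rceil$ gives the rate $N^{-s/(2s+q)}$.

Now let $m\ge3$ be odd, and let $\phi$ be $1$-convex of degree at most $m$. For $h$ supported in $[n]$,
$$\phi(z+h)+\phi(z-h)-2\phi(z)\ge-|h|^2\quad\text{almost everywhere}.$$
Integrating out the later coordinates shows that the polynomial $g=\mathbb E[\phi\mid z_1,\dots,z_n]$ satisfies the same inequality. Hence $\nabla^2g\succeq-I$.

The second derivative of $x\mapsto g(xh)$ is thus bounded below on $\mathbb R$, so its coefficient of odd degree $m-2$ vanishes. As $h$ and $n$ are arbitrary, $c_\alpha=0$ whenever $|\alpha|=m$. Therefore
$$\mathcal C_{m,m}^{\rm OT}=\mathcal C_{m-1,m-1}^{\rm OT},$$
which reduces the exceptional case to the others.

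**Lower bound for gradient maps.** Take $d=\lceil N^{1/(2s+q)}\rceil$, and split the first $n=qd$ coordinates into blocks $z^{(1)},\dots,z^{(q)}$ of length $d$. Put
$$P_\theta(z)=\langle\theta,z^{(1)}\otimes\cdots\otimes z^{(q)}\rangle,\qquad\theta\sim N(0,\tau^2I_p),\quad p=d^q,\quad\tau^2=c/N.$$
Then $\|\nabla P_\theta\|^2=q|\theta|^2$, and the squared output norm is at most $qn^{2s}|\theta|^2$. For small $c$ the latter is at most $B^2/4$ with probability tending to one. Lemma S3 with $\mathsf A=0$ gives a lower bound of order $\tau\sqrt p\asymp d^{-s}$. For $q=1$ these maps are translations, hence transport maps.

**Restoring convexity.** Let $q\ge2$ and $l=\lceil q/2\rceil$. Outside the exceptional case, $2l\le m$. For $z\in\mathbb R^n$,
$$\|\nabla^2P_\theta(z)\|_{\rm op}\le q^2|z|^{q-2}\sup_{|v_i|\le1}|\langle\theta,v_1\otimes\cdots\otimes v_q\rangle|.$$
By Lemma S2, the supremum has mean at most $C\tau\sqrt{d\log d}$. Put $\varrho=|z|^2/n$ and $b=d^{-s-1/2}\log d$. Since $\tau\asymp d^{-s-q/2}$, with probability tending to one,
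$$\|\nabla^2P_\theta(z)\|_{\rm op}\le b\varrho^{(q-2)/2}\le b(1+\varrho^{l-1})\qquad\text{for all }z.$$

Define the deterministic polynomial $Q=\frac{bn}2(\varrho^l/l-\varrho)$. It has degree at most $m$, and each of its monomials involves at most $l\le q$ variables. Moreover,
$$\nabla Q=b(\varrho^{l-1}-1)z,\qquad\nabla^2Q\succeq b(\varrho^{l-1}-1)I.$$
On the preceding event, $\nabla^2(P_\theta+Q)\succeq-2bI\succeq-\frac12I$ for large $N$.

Since $n\varrho\sim\chi_n^2$, each moment of $\varrho$ is bounded in $n$, and $\mathbb E(\varrho-1)^4=O(n^{-2})$. Consequently
$$\|\nabla Q\|^2=b^2n\,\mathbb E\big[(\varrho^{l-1}-1)^2\varrho\big]=O(b^2).$$
The correction therefore adds $O(d^sb)=o(1)$ to the output norm. So $I+\nabla(P_\theta+Q)\in\mathcal C_{q,m}^{\rm OT}$ with probability tending to one. Lemma S3 with $u_0=\nabla Q$ completes the proof. ∎

## S5 Proof of Theorem 6

### S5.1 Upper bounds in (b) and (c)

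Apply Theorem 3 to $\mathcal I(\lambda)$. By (2), the squared risk is $O(1/\lambda)$ provided that $V\lesssim N/\lambda$ and $\Lambda\le N^{1-\delta}$ for some $\delta>0$. Lemma 2 gives, for the full rule,
$$V\lesssim\lambda^{1/(2s)}+\lambda^{q/(2r)}\ell(\log\lambda),\qquad\Lambda\le\lambda^{(q-1)/(2r)+1/\varpi+o(1)}.$$
For the reduced rule it gives
$$V\le\lambda^{1/(2s)}+\lambda^{q/(2r)+o(1)},\qquad\Lambda\le\lambda^{\max\{q/(2r),\ (q-2)_+/(2r)+1/\varpi\}+o(1)}.$$

For (b), take $\lambda=\rho_N^{-2}$. Then $\lambda^{1+1/(2s)}\le N$ and $\lambda^{1+q/(2r)}\ell(\log N)\le N$.

If $\varpi>2r/(2r+1)$, then $(q-1)/(2r)+1/\varpi<1+q/(2r)$. The full rule then meets both requirements.

If $t>qs$ and $\varpi\ge\varpi_c$, then $q/r<1/s$. The reduced rule has $V\lesssim\lambda^{1/(2s)}$ and $\Lambda\le\lambda^{1+q/(2r)+o(1)}$, so it meets both requirements.

For (c), use the reduced rule with $\lambda=N^{2/\kappa'}$, where $\kappa'>\kappa$ is arbitrary. ∎

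### S5.2 Part (a)

For a small enough radius, $\mathcal C_{1,1}\subset\mathcal K^{\rm OT}$. Theorem 5 therefore gives the first term of $\rho_N$. For the second term we replace Hermite polynomials by nearby bounded analytic functions.

Put
$$\lambda=\Big(\frac N{\ell(\log N)}\Big)^{2r/(2r+q)},\qquad\zeta=\frac r{2q(2r+q)},\qquad m=\lfloor c_1\log N\rfloor,\qquad d=d_\lambda,$$
with $c_1>0$ to be chosen. Let $\mathcal J=\{\alpha\in\mathcal I(\lambda):2\le|\alpha|\le m\}$. By Lemma 2, $p=|\mathcal J|\asymp N/\lambda$.

**Bounded substitutes.** Let $U$ be the Ornstein–Uhlenbeck operator with $UH_\alpha=e^{-(\varpi+1)|\alpha|}H_\alpha$. Use the truncation of Section 2.3 with $\Delta=\zeta\log N$, and define
$$\psi_n=e^{(\varpi+1)n}U\tilde h_n,\qquad\Psi_\alpha=\prod_{j\in\operatorname{supp}\alpha}\psi_{\alpha_j}(z_j),\qquad\phi_\theta=\sum_{\alpha\in\mathcal J}\theta_\alpha|\alpha|^{-1/2}\Psi_\alpha.$$
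This potential has interaction order $q$. In one variable, $U$ is a fixed Gaussian convolution followed by a dilation. Hence $\psi_n$ and its first two derivatives are bounded by $Ce^{(\varpi+2)m+\Delta/2}$ for $n\le m$. For small $c_1$ and large $N$, this is at most $N^\zeta$.

Let $\phi_\theta^0$ be the same sum with $H_\alpha$ in place of $\Psi_\alpha$. By Lemma S1, $\phi_\theta-\phi_\theta^0=Uf$ for a function $f$ of $z_1,\dots,z_d$ with
$$\|f\|\le e^{(\varpi+1)m}\eta|\theta|,\qquad\eta\lesssim\sqrt m\,N^{-\zeta^2/(16c_1)}.$$
Every index supported in $[d]$ satisfies $a_\alpha|\alpha|e^{-2(\varpi+1)|\alpha|}\le Cd^{2r}$. Fix $c_1$ so small that, in addition, $d^re^{(\varpi+1)m}\eta\to0$. Then $\|\phi_\theta-\phi_\theta^0\|_*=o(1)|\theta|$. Since $a_\alpha\ge1$, for large $N$ and all $\theta$,
$$|\theta|/2\le\|\nabla\phi_\theta\|\le2|\theta|,\qquad\|\phi_\theta\|_*\le2\sqrt\lambda\,|\theta|.\tag{S5}$$

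Let $\theta\sim N(0,\tau^2I_p)$ with $\tau^2=c/N$. For small $c$, (S5) shows that $I+\nabla\phi_\theta\in\mathcal K$ with probability tending to one.

**Convexity.** For $v\in\mathbb R^d$ with $|v|\le1$, put $F_\alpha=|\alpha|^{-1/2}v^\top\nabla^2\Psi_\alpha(z)v$. Regard $F$ as a polynomial map of $v$ and of the $3dm$ numbers $\psi_n^{(i)}(z_j)\in[-N^\zeta,N^\zeta]$, $i=0,1,2$. On this domain its Lipschitz constant is $N^{O(1)}$. Also,
$$F_\alpha^2\le N^{2q\zeta}\Big(\sum_{j\in\operatorname{supp}\alpha}|v_j|\Big)^4\le q^2N^{2q\zeta}\sum_{j\in\operatorname{supp}\alpha}v_j^2.$$
Each $j$ lies in the support of $O(m^qd^{q-1})$ indices of $\mathcal J$, so $|F|^2\lesssim N^{2q\zeta}m^qd^{q-1}$. Lemma S2 gives
$$\mathbb E\sup_z\|\nabla^2\phi_\theta(z)\|_{\rm op}\le\tau d^{q/2}N^{q\zeta+o(1)}=N^{-q\zeta+o(1)}\to0.$$
Thus $I+\nabla\phi_\theta\in\mathcal K^{\rm OT}$ with probability tending to one. Lemma S3 with $\mathsf A=0$, together with (S5), yields
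$$\mathcal R_N(\mathcal K^{\rm OT})\gtrsim\tau\sqrt p\asymp\lambda^{-1/2}.$$
This proves (a), and with it the lower bound in (b). ∎

### S5.3 Part (d)

Since $\varpi<\varpi_c$, we can fix $\beta\in(0,1)$ with
$$(q-2)_++2r\beta^2/\varpi>q+2r.\tag{S6}$$

**A polynomial concentrated in the tail.** For large $m$, put $\mu=\frac{1+\beta}2\sqrt m$ and $R=2\beta\sqrt m$. The function
$$E(x)=e^{\mu x-\mu^2}=\sum_{n\ge0}\frac{e^{-\mu^2/2}\mu^n}{\sqrt{n!}}\,h_n(x)$$
has squared coefficients equal to the Poisson$(\mu^2)$ probabilities. Let $\psi$ be the part of this sum with $2\le n\le m$. Since $\mu^2/m$ is a constant in $(0,1)$, Poisson tail bounds show that $\|\psi-E\|$ and $\|\psi'-E'\|$ are exponentially small in $m$.

Furthermore, $E'=\mu E$, the measure $E^2d\gamma$ is $N(2\mu,1)$, and $2\mu-R=(1-\beta)\sqrt m$. Hence, for some $c_2>0$ and all large $m$,
$$\tfrac12\le\|\psi\|\le1,\qquad\int_{x\le R}(\psi^2+\psi'^2)\,d\gamma\le e^{-c_2m}.\tag{S7}$$

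**The prior.** Choose $\delta_1>0$ smaller than both $c_2r/\varpi$ and the gap in (S6). Set
$$d=\lceil N^{1/(q+2r+\delta_1)}\rceil,\qquad m=\lfloor r\log d/\varpi\rfloor,\qquad p=d^q,\qquad\tau^2=d^{-q-2r}m^{-3}.$$
Split the first $qd$ coordinates into blocks $x,y^{(2)},\dots,y^{(q)}$ of length $d$. For $\theta=(\theta_1,\dots,\theta_d)\sim N(0,\tau^2I_p)$, with $\theta_j\in\mathbb R^{d^{q-1}}$, define
$$\phi_\theta=\sum_{j\le d}\psi(x_j)g_j(y),\qquad g_j(y)=\langle\theta_j,y^{(2)}\otimes\cdots\otimes y^{(q)}\rangle.$$
For $q=1$ this means $g_j=\theta_j$.

The $p$ basis functions involve disjoint sets of Hermite indices, so $\|\nabla\phi_\theta\|\ge|\theta|/2$. These indices have degree at most $m+q$ and support in $[qd]$, and $e^{2\varpi m}\le d^{2r}$. Hence $\|\phi_\theta\|_*^2\le Cm^2d^{2r}|\theta|^2$. The right side has mean $O(1/m)$, so the map lies in $\mathcal K$ with probability tending to one.

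**Information in the sample.** Write $(X_i,Y_i)$ for the $x$ and $y$ parts of $Z_i$. Let $\mathsf A\theta$ list $g_j(Y_i)$ and $\nabla g_j(Y_i)$ for all pairs $(i,j)$ with $X_{ij}>R$. Given the design, this determines the contribution of those pairs to the responses. We have $\mathbb P(X_{ij}>R)\le e^{-2\beta^2m}\lesssim d^{-2r\beta^2/\varpi}$. By the choice of $\delta_1$,
$$\mathbb E\operatorname{rank}\mathsf A\lesssim Nd^{\min(q,2)}d^{-2r\beta^2/\varpi}=o(p).$$
Let $\mathsf X\theta$ collect the remaining contributions
$$\sum_{j:\,X_{ij}\le R}\nabla[\psi(x_j)g_j](Z_i),\qquad i\le N.$$
By (S7), $\mathbb E\|\mathsf X\|_F^2\le qNp\,e^{-c_2m}$. Therefore
$$\tau^2\,\mathbb E\|\mathsf X\|_F^2\lesssim p\,d^{\delta_1-c_2r/\varpi}=o(p).$$
Lemma S3 now gives
$$\mathcal R_N(\mathcal K)\gtrsim d^{-r}m^{-3/2}=N^{-r/(2r+q+\delta_1)+o(1)},$$
which proves (d). ∎
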